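# Reporting the Cost of the Chrobak–Larmore $k$-server Algorithm Takes $\tilde\Theta(\sqrt k)$ Amortized Time on a Real RAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the $k$-competitive algorithm of Chrobak and Larmore for $k$ servers on a tree can be implemented. The fastest published implementation, due to Khadiev and Yagafarov, takes $O(k\log k)$ time per query. We prove that reporting the exact cost of each query requires $\Omega(\sqrt k/\log k)$ amortized time on a real RAM when queries may be arbitrary points of edges. The bound needs no conjecture and allows unlimited preprocessing. We match it up to logarithmic factors with an implementation that takes $O(\sqrt k\log^3k)$ amortized time. For unweighted trees with queries at nodes, the upper bound holds on a word RAM. In that setting we prove weaker lower bounds in the cell-probe model with logarithmic word size: $\Omega((\log k/\log\log k)^2)$ for reporting the cost, and $\Omega(\log k)$ for naming the server that serves the query.

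## 1 Introduction

An online algorithm must act on each part of its input before it sees the next one. Its quality is usually measured by the competitive ratio, which compares its cost with the offline optimum and ignores running time. Once the best ratio is known, one can ask how much computation an algorithm with that ratio needs.

In the $k$-server problem on a tree, each query is a point that some server must visit, and the cost is the total distance travelled. Chrobak and Larmore [4] gave a $k$-competitive algorithm, and no deterministic algorithm has a smaller ratio [13]. Three faster implementations for unweighted trees with $n$ nodes followed. Kapralov et al. [8] obtained $O(k^2+k\log n)$ time per query. Khadiev and Yagafarov obtained $O(k\log^2n)$ [9] and then $O(k\log k)$ [10], and asked whether $O(k)$ is possible. The running time of randomized $k$-server algorithms is studied in [5]. We know of no published sublinear implementation of the Chrobak–Larmore algorithm, and of no nontrivial lower bound.

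Listing all positions takes $\Omega(k)$ time, so the interesting case is a short output. We consider two such outputs: the *cost* of the query, and the *name* of the server that serves it. The implementations above provide both. We prove the following amortized bounds for deterministic implementations.

| Output | Queries and lower-bound model | Lower bound |
|---|---|---|
| cost | points of a weighted tree; real RAM | $\Omega(\sqrt k/\log k)$ (Theorem 1) |
| cost | nodes of an unweighted tree; cell probe | $\Omega((\log k/\log\log k)^2)$ (Theorem 2) |
| name | nodes of an unweighted tree; cell probe | $\Omega(\log k)$ (Theorem 4) |

Theorem 5 gives both outputs in $O(\sqrt k\log^3k)$ amortized time, in both settings. Hence the exponent $1/2$ in the first row is optimal. The same implementation lists all positions in $O(k)$ time, which answers the question of [10] in the amortized sense.

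We do not match the last two rows. For the second row, Theorem 3 shows that an exponent below $1/2$ on a word RAM would give truly subquadratic online $(\min,+)$ matrix–vector products. All our bounds concern the algorithm of [4], and not every $k$-competitive algorithm.

The main construction is a tree on which the costs of $O(\sqrt k)$ queries reveal the product of a fixed $\Theta(\sqrt k)\times\Theta(\sqrt k)$ matrix with a vector of our choice.

## 2 Preliminaries

### 2.1 Rooted Trees

Let $T$ be a rooted tree with $n$ nodes and positive edge lengths. We regard it as a metric space that includes the interior points of edges, and write $[u,v]$ for the path between two points. A *unit tree* has edges of length 1, and its initial server positions and queries are nodes. This is the setting of [8–10]. We write $x^+=\max\{x,0\}$.

A point is given as a pair $(v,h)$, meaning the point at depth $h$ on the path from the root to the node $v$. After $O(n)$ preprocessing, lowest common ancestors (LCA) of nodes and level ancestors take $O(1)$ time [2]. The LCA of the points $(v,h)$ and $(v',h')$ is
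$$(v,\ \min\{h,h',\operatorname{depth}(\mathrm{LCA}(v,v'))\}).$$
So in $O(1)$ time we can compute a distance, compare two points in depth-first (DFS) order, or move a point a given distance towards another. In a unit tree, a level ancestor query turns a pair into a node.

The *virtual tree* of a set of points consists of these points and their LCAs, with the paths between them contracted to weighted edges.

### 2.2 $k$-server Problem on Trees

Servers have ids $1,\dots,k$. Let $q$ be the query. A server is *active* if no other server lies on its path to $q$, except for servers with larger ids at the same point. The Chrobak–Larmore algorithm moves all active servers towards $q$ at unit speed until $q$ is occupied. The server with the smallest id at $q$ then *serves* the query. In a unit tree, servers stop only at nodes.

The *leader* of a set of servers for a point $v$ is the server nearest to $v$, with ties broken by smaller id. Let $\beta(v)$ be the distance from the path $[v,q]$ to the nearest server before the query.

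**Lemma 1.** *Let $H$ be a component of $T\setminus\{v\}$ that does not contain $q$. Until time $\beta(v)$, the servers of $H$ move as if they were the only servers and the query were $v$. After that time, no server moves inside $H$. A server of $H$ reaches $v$ if and only if it is the leader of $H$ for $v$ and its distance to $v$ is $\beta(v)$.*

*Proof.* While $[v,q]$ is empty, some server nearest to this path is active. So the path is first occupied at time $\beta(v)$, and it stays occupied. Before this time, servers of $H$ can be blocked only by each other. Afterwards, all servers still in $H$ are blocked.

While the leader moves, no server gains on it, so it remains the leader and stays active until time $\beta(v)$. Its initial distance to $v$ is at least $\beta(v)$. No second server of $H$ can arrive together with it, because $H$ meets $v$ along a single edge. ∎

**Lemma 2 ([10]).** *After $O(n)$ preprocessing, given $r$ servers and a query, one can compute their virtual tree and the distance moved by each server in $O(r\log(r+1))$ time.*

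The lemma is stated in [10] for unit trees. In our notation, that procedure finds leaders bottom-up and $\beta$ top-down in the virtual tree rooted at $q$. The leader below a node $v$ then moves $\beta(u)-\beta(v)$ along the edge to the parent $u$. This uses only the operations of Section 2.1 and works for arbitrary lengths.

### 2.3 Implementations

An *implementation* is a deterministic program that receives $T$ and the initial positions, and then answers each query before it sees the next one. It has *amortized time* $t$ if any $M$ queries take time at most $C+Mt$, where $C$ does not depend on the queries. Our lower bounds use arbitrarily long sequences, so they hold for every $C$.

On a *real RAM*, every number is a coordinate of a query, an integer, one of finitely many constants fixed before the first query, or the result of $+,-,\times,/$ applied to two earlier numbers. Our lower bound counts only these four operations. Comparisons, rounding and computations on integers may be free.

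In the *cell-probe model*, all information kept between queries is stored in $w$-bit cells with $w$-bit addresses, and only accesses to cells are counted. We take $w=\Theta(\log n)$. Lower bounds in this model apply to the word RAM.

## 3 Lower Bounds for Reporting the Cost

### 3.1 The Tree

Let $B_1,\dots,B_m$ be multisets of integers from $[0,U]$, and let $k=m+1+\sum_i|B_i|$. We build a tree with three kinds of servers.

- The root has $m$ paths of length $2U+1$, called *spines*. For $h\in[-U,U]$, the point of a spine at depth $U+1-h$ has *height* $h$. Spine $i$ carries a *cursor* at height $h_i$, initially $0$.
- For each $b\in B_i$, a path of length $2U(k+2)$, called a *leg*, hangs from height $b$ of spine $i$. A server starts at its leaf.
- The root has one more path, of length $2U$. It is used by the *timer*, which starts at the root.

We define two operations.

**Lower$(i,h)$**, for $-U\le h\le h_i$. Query the point of height $h$ on spine $i$.

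**Raise$(z)$**, for $0\le z\le U-\max_i h_i$. Query the point at depth $z$ on the timer's path, and then query the root.

After each operation we also query the leaf of one leg, taking the legs in cyclic order. Thus an operation consists of at most three queries.

**Lemma 3.** *Lower$(i,h)$ sets $h_i=h$ and moves no other cursor. Raise$(z)$ increases every $h_i$ by $z$. In terms of the old heights, its query at the root costs*
$$(m+1)z+\sum_{i=1}^m\sum_{b\in B_i}\min\{z,(b-h_i)^+\}.\tag{1}$$

*Proof.* We maintain that, between operations, the timer is at the root and each leg server is in its leg, more than $2U$ away from the spine.

In Lower, cursor $i$ blocks every server except those in legs attached below it. It arrives within time $2U$, before any of them reaches the spine.

In the first query of Raise, the timer blocks all other servers. In the second, it is at distance $z$ from the root and all others are farther, so the query lasts for time $z$. The timer and the cursors move throughout. The server in the leg at height $b$ of spine $i$ moves exactly while cursor $i$ is below height $b$. This gives (1).

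A query at the leaf of a leg moves only the server of that leg. So each leg server returns to its leaf at least once in $k$ operations, and it rises by at most $2U$ per operation. It therefore stays at least $4U$ away from the spine. ∎

The tree has $O(k)$ nodes. Subdividing it gives a unit tree with $O(Uk^2)$ nodes.

### 3.2 Real RAM

A *linear circuit of size $s$* is a list of vectors in $\mathbb R^m$. It starts with $0$ and the $m$ unit vectors, and continues with $s$ vectors, each a real linear combination of two earlier ones.

The next lemma is a standard counting bound in the style of Lupanov [12]. We include a proof, which handles real coefficients by the argument of Rónyai, Babai and Ganapathy [16].

**Lemma 4.** *There is a matrix $A\in\{0,1\}^{m\times m}$ such that every linear circuit containing all columns of $A$ has size $\Omega(m^2/\log m)$.*

*Proof.* Let $m\le s\le m^2$. Smaller circuits can be padded to size $s$. There are at most $(s+m+1)^{2s+m}$ ways to choose the operands and the places of the columns in the list. Fix one of them. The entries of the computed matrix are polynomials $p_{ij}$ of degree at most $s$ in the $2s$ coefficients.

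For every 0/1 matrix $A$ obtained in this way, fix coefficients that produce it, and put
$$Q_A=\prod_{A_{ij}=1}p_{ij}\prod_{A_{ij}=0}(1-p_{ij}).$$
Then $Q_A$ equals 1 at the coefficients of $A$ and 0 at those of every other such matrix. So the polynomials $Q_A$ are linearly independent. They have degree at most $sm^2$, so there are at most $(sm^2+1)^{2s}$ of them.

In total, circuits of size $s$ give $2^{O(s\log m)}$ matrices with 0/1 entries. This is less than $2^{m^2}$ when $s=\lfloor cm^2/\log m\rfloor$ for a small constant $c>0$. ∎

We combine this with the usual method of generic inputs (see [3]).

**Theorem 1.** *For every $k$, there is a tree with $O(k)$ nodes and an initial configuration for which every real RAM implementation that reports costs has amortized time $\Omega(\sqrt k/\log k)$. Here queries may be arbitrary points of the tree.*

*Proof.* Let $m$ be the largest integer with $m^2+m+1\le k$, and take $A$ from Lemma 4. Put $U=m+1$ and $B_i=\{j:A_{ij}=1\}$. Add copies of $0$ to $B_1$ until there are exactly $k$ servers.

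A *round* for a vector $x\in[0,1]^m$ performs Lower$(i,-x_i)$ for every $i$, and then performs Raise$(1)$ exactly $m+1$ times. It has at most $6m+3$ queries and leaves all cursors at positive heights, so another round can follow.

Let $1\le j\le m$. Before raise number $j+1$ we have $h_i=j-x_i$. The term of $b\in B_i$ in (1) is then $1$ if $b>j$, is $x_i$ if $b=j$, and is $0$ if $b<j$. So the cost (1) equals
$$c_j+\sum_{i=1}^m A_{ij}x_i,\tag{2}$$
where the integer $c_j$ does not depend on $x$.

The constants of the implementation generate a countable field. Choose an infinite sequence of vectors in $(0,1)^m$ whose coordinates, taken together, are algebraically independent over this field. Perform one round for each vector.

Consider a round with vector $x$, and suppose that the implementation performs $s$ arithmetic operations in it. Let $F$ be the field generated by the constants and the earlier vectors. It contains all integers and all numbers computed before the round. Every number in the round lies in $F(x_1,\dots,x_m)$. By algebraic independence, it is the value of a unique rational function over $F$, so it has a well-defined gradient at $x$.

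Elements of $F$ have gradient $0$. A query coordinate is an integer or $U+1+x_i$, so its gradient is $0$ or a unit vector. The gradient of a sum, difference, product or quotient is a linear combination of the gradients of the two operands. Thus the gradients form a linear circuit of size $s$. By (2), this circuit contains every column of $A$.

Hence each round takes $\Omega(m^2/\log m)$ operations for $O(m)$ queries. ∎

### 3.3 Unit Trees

Theorem 1 needs real coordinates. With integer heights, the same tree solves a counting problem. Write $h_i=y-x_i$, where $y$ is common to all cursors and $x_i\ge0$ is the *lag* of cursor $i$. By (1), the cost of Raise$(1)$ reveals
$$f(y)=\bigl|\{(i,b): b\in B_i,\ b+x_i>y\}\bigr|,$$
counted with multiplicity. So we can evaluate $f$ along any increasing sequence of integers in $[0,U)$, using two operations per value. One Lower operation increases a lag, and $m$ of them restart the process from $y=0$.

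We use the following theorem, which extends a worst-case bound of Larsen [11].

**Lemma 5 (Weinstein and Yu [17]).** *Consider a data structure with two operations: insert a point of $\{1,\dots,N\}^2$ with a weight in $\{1,\dots,N\}$, and sum the weights of the points dominated by a given point. With $\Theta(\log N)$-bit cells, it makes $\Omega(N(\log N/\log\log N)^2)$ probes on some sequence of $N$ operations.*

**Theorem 2.** *For every $k$, there is a unit tree with $O(k^3)$ nodes and an initial configuration for which every implementation that reports costs makes $\Omega((\log k/\log\log k)^2)$ amortized cell probes per query.*

*Proof.* Let $N=\lfloor(k/2)^{1/8}\rfloor$ and $W=N^3$. Number the possible insertions by $x\in\{1,\dots,W\}$ and the possible sums by $j\in\{1,\dots,N^2\}$. Let $G(x,j)\le N$ be the contribution of insertion $x$ to sum $j$, and let $G(0,j)=0$. For $1\le t\le N$ put
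$$y_{t,j}=(W+1)\bigl((t-1)N^2+j\bigr).$$
The numbers $y_{t,j}-x$ with $0\le x\le W$ are distinct and positive.

Take $m=N$ and $U=(W+1)N^3+1$. Each $B_i$ contains $y_{t,j}-x$ with multiplicity $G(x,j)$, for all $t,j,x$. This uses at most $N^8+N+1\le k$ servers. Add copies of $0$ to reach $k$. The unit tree has $O(Uk^2)=O(k^3)$ nodes.

All lags start at $0$. If operation $t$ is the insertion $x$, we set the lag of cursor $t$ to $x$. If it is the sum $j$, we return
$$f(y_{t,j}-1)-f(y_{t,j})=\sum_iG(x_i,j),$$
which is the correct answer. Each operation takes $O(1)$ queries and $O(1)$ further probes for counters. By Lemma 5, some sequence of $O(N)$ queries forces $\Omega(N(\log k/\log\log k)^2)$ probes.

Now lower all cursors to height $0$ and repeat. Lemma 5 applies again, because the current memory contents can be built into a cell-probe data structure as its initial state. ∎

**Theorem 3.** *Let $\gamma\ge0$. Suppose that a word RAM implementation reports the costs of $M$ queries on unit trees in total time $n^{O(1)}+O(Mk^\gamma)$. Fix a constant $c$. Given an $N\times N$ matrix $A$ and then $M$ vectors $x$, all with integer entries in $[0,N^c)$, one can compute the products $(\min_i(A_{ij}+x_i))_{j\le N}$ online in total time $N^{O(1)}+O(MN^{1+2\gamma}\log N)$.*

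*Proof.* Put $W=\lceil N^c\rceil$, $m=N$, $U=2WN$ and $B_i=\{2W(j-1)+A_{ij}:1\le j\le N\}$. Then $k=N^2+N+1$ and $n=N^{O(1)}$. With lags $x_i$ and integer thresholds $0\le y_j<2W$,
$$f(2W(j-1)+y_j)=N(N-j)+|\{i:A_{ij}+x_i>y_j\}|.$$
So one sweep of $O(N)$ queries decides, for every $j$, whether $\min_i(A_{ij}+x_i)>y_j$. A simultaneous binary search finds all the minima in $O(\log N)$ sweeps. ∎

Boolean products are a special case. By splitting a matrix into small blocks as in [7], an exponent $\gamma<1/2$ would therefore contradict the Online Matrix–Vector conjecture of that paper. We do not assume this conjecture, and some related ones have recently been refuted [1]. The reduction is informative for every $\gamma$. For example, polylogarithmic query time would give near-linear amortized time per product after polynomial preprocessing.

## 4 Lower Bound for Naming the Server

We use the method of Pătraşcu and Demaine [15] for verifying partial sums, including their bit-reversal order and their separator argument. The new part is a tree whose servers store and verify the sums.

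### 4.1 The Tree

Let $k=2r$, where $r$ is a power of two. Put $K=16r^2$ and $L=(r+2)K$. The *spine* is a path made of blocks $0,\dots,r-1$ from left to right. Each block has nodes with offsets $0,\dots,2r$. Two legs hang from offset $0$, and one *parking leg* hangs from each of the offsets $2,4,\dots,2r$. All legs have length $L$, so $n=O(k^5)$. The *level* of a node is its distance from the spine.

For $1\le t\le r$, let $\pi(t)$ be the number obtained by reversing the $\log_2 r$ bits of $t-1$. Let $g_t$ be the node of offset $0$ in block $\pi(t)$. Its two legs hold *runner $t$* at level $tK$ and *rival $t$* at level $tK-K/2$.

Given $\Delta_1,\dots,\Delta_r\in\{2,4,\dots,2r\}$, put $P_0=0$ and
$$P_t=\sum_{s<t,\ \pi(s)<\pi(t)}\Delta_s,\qquad X_t=K+P_{t-1}-P_t.$$
A *guess* is an even number in $[7K/8,9K/8]$. Since $0\le P_t\le K/8$, each $X_t$ is a guess. Round $t$ has two parts.

**Test$(X)$.** Query level $X-1$ of the rival's leg, then $g_t$, then level $2$ of the rival's leg, and then $g_t$ again. The test *succeeds* if the rival serves the first query at $g_t$ and the runner serves the second.

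**Update.** Query the leaf of the rival's leg. Then query the leaf of the parking leg at offset $\Delta_t$ of block $\pi(t)$.

A *pass* consists of rounds $1,\dots,r$, where round $t$ uses the guess $X_t$.

**Lemma 6.** *After the first $t-1$ rounds of a pass, Test$(X)$ succeeds for a guess $X$ if and only if $X=X_t$. After a pass, $O(k)$ queries restore the initial configuration.*

*Proof.* We show by induction that round $s$ has the following effect. It leaves runner $s$ and rival $s$ at level $L$. It raises every other server within its leg by $X_s$, and by a further $\Delta_s$ if the server is to the right of block $\pi(s)$.

Assume this for all $s<t$. Since $\sum_{s<t}X_s=(t-1)K-P_{t-1}$, runner $t$ is at level $X_t$. Rival $t$ is at level $X_t-K/2\le5K/8$, and all other servers have level at least $11K/8$.

The first query of the test moves only the rival, down to level $X-1$. By parity, the rival serves the second query exactly when $X\le X_t$. In that case all other servers rise by $X-1$, and the runner reaches the odd level $X_t-X+1$. The third query moves only the rival. The runner serves the fourth exactly when $X_t-X+1<2$, that is, when $X=X_t$.

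After a successful test, the runner is at $g_t$ and the rival is at level 1. The other servers have risen by $X_t$ and have level at least $K/4>2r$. The update first moves only the rival. Then the runner walks $\Delta_t$ steps to the right and enters the parking leg. The servers in blocks to its right move during these $\Delta_t$ steps, and all others are blocked. This completes the induction.

For the second claim, note that servers in distinct legs can be given any positive levels with $2k+1$ queries. Query the leaves of their legs. Then query level 1 of one of these legs, which brings all servers to level 1. Then query the targets.

Use this to put the runners at level 1 and the rivals at level $L$. Query the spine node above one runner, which brings all runners to the spine. Now query the leaves of the runners' original legs from left to right. In each of these queries the correct runner walks home and blocks the runners to its right, while other servers rise by at most $2r$. As $2r^2+1<L$, none of those reaches the spine. Finally, restore the initial levels. ∎

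### 4.2 Counting Probes

**Theorem 4.** *If $k$ is a power of two, there is a unit tree with $O(k^5)$ nodes and an initial configuration for which every implementation that names the serving server makes $\Omega(\log k)$ amortized cell probes per query.*

*Proof.* Fix the memory at the start of a pass, and choose the $\Delta_t$ independently and uniformly. Let $Z$ be the number of probes in the pass. By Lemma 6, passes can be repeated, so it suffices to show that $\mathbb E Z=\Omega(r\log r)$.

Build a complete binary tree over the rounds. For an internal node, let $I$ and $J$ be the rounds under its left and right child, with $|I|=|J|=\ell$. Let $C_I$ and $C_J$ be the sets of cells probed in these rounds. Summing over all internal nodes,
$$\sum|C_I\cap C_J|\le Z,\qquad \sum(|C_I|+|C_J|)\le Z\log_2r.\tag{3}$$
For the first inequality, charge a cell to its first probe in $J$. The previous probe of that cell lies in $I$, so the charged probe determines the node.

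Fix a node. A decoder knows all $\Delta_t$ with $t\notin I$, and hence the memory before $I$. We share with it an infinite list of independent uniform red/blue colourings of the addresses. We send:

- the size of $C_I\cap C_J$, the addresses of these cells, and their contents after $I$;
- the index of the first colouring in which $C_I\setminus C_J$ is red and $C_J\setminus C_I$ is blue.

For fixed $C_I$ and $C_J$, the index has mean at most $2^{|C_I|+|C_J|}$. An index $i$ has a prefix-free code with at most $2\log_2i+1$ bits. By concavity, the expected length of the message is at most
$$2w\,\mathbb E|C_I\cap C_J|+2\,\mathbb E(|C_I|+|C_J|)+w+2.\tag{4}$$

The decoder simulates the rounds of $J$ in order. In each round it tries all guesses. It undoes an attempt if the test fails or if an unlisted red cell is probed. After a successful test, it simulates the update.

The decoder knows the contents after $I$ of every listed cell. It also knows those of every unlisted blue cell, since such a cell is not in $C_I$. So each attempt is a correct execution for as long as it runs, and by Lemma 6 no wrong guess succeeds. The right guess and the update probe only cells of $C_J$, each of which is listed or blue. Thus the decoder learns $X_t$ for all $t\in J$, and hence $P_t-P_{t'}$ for all $t,t'\in J$.

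The sets $\pi(I)$ and $\pi(J)$ alternate in sorted order. If $\pi(t')<\pi(t)$ are consecutive in $\pi(J)$, then $P_t-P_{t'}$ is a known quantity plus a single $\Delta_s$ with $s\in I$. So the decoder learns $\ell-1$ of these values, and (4) is at least $(\ell-1)\log_2r$.

Summing over the $r-1$ nodes and using (3), we get
$$\Bigl(\tfrac r2\log_2r-r\Bigr)\log_2r\le(2w+2\log_2r)\,\mathbb EZ+r(w+2).$$
Since $w=\Theta(\log r)$, the claim follows. ∎

## 5 Algorithm

We now match Theorem 1 up to logarithmic factors. Let $\tau=\lceil\sqrt k\rceil$, and divide the queries into *epochs* of $\tau$ queries. We cut the tree into $O(\tau)$ pieces, in the spirit of Frederickson [6], and run the two passes of [10] on whole pieces. Lemma 2 is applied to small groups of servers, whose motion is then replayed lazily.

### 5.1 Preprocessing

The preprocessing of Section 2.1 is done once. The structures below are rebuilt at the start of every epoch.

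**Skeleton.** We maintain a closed subtree $S$ that contains the root. Some points of $S$ are *junctions*, including the root and all leaves and branching points of $S$. A *rail* is an open path between neighbouring junctions. A *piece* is a junction or a rail.

A *bush* is a component of $T\setminus S$. It hangs from a point of $S$, its *base*, and belongs to the piece containing that point. The *load* of a rail is the number of servers on it or in its bushes.

Initially, $S$ consists of the root and all points whose subtree holds more than $\tau$ servers. It has $O(\tau)$ leaves, and each bush holds at most $\tau$ servers. We then walk along every rail and make a new junction at each point where the load since the last junction would exceed $\tau$. This adds at most $\tau$ junctions and leaves all loads at most $\tau$. These steps take $O(k\log k)$ time on the virtual tree of the servers and the root.

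Each query will be added to $S$ before it is served. So no server ever enters a bush, and by Lemma 1 the load of a rail grows by at most one per query. Loads therefore stay at most $2\tau$.

**Bush records.** For a nonempty bush $H$, apply Lemma 2 to its servers, with its base as the query. Its *record* is the sorted list of the resulting distances $z_s$, together with the starting positions.

Let $t_H$ be the sum of the values of $\beta$ at the base over all queries since the record was built. By Lemma 1, server $s$ has moved $\min\{z_s,t_H\}$ towards the base. This holds until the leader reaches the base. We call that event an *emission*, and we then rebuild the record from the remaining servers.

Let $d_H$ be the current distance from the leader to the base. It determines $t_H$. Also put
$$\mu_H=|\{s:z_s>t_H\}|,\qquad e_H=\min\{z_s-t_H:z_s>t_H\}.$$
A bush that becomes empty gets $d_H=e_H=\infty$ and $\mu_H=0$.

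**Pieces.** The next structure is a variant of the convex hull tree of Overmars and van Leeuwen [14].

**Lemma 7.** *Let $h_1\le\dots\le h_r$ be fixed, with $r\le k$. In $O(r\log^2k)$ time we can store values $y_i\in\mathbb R\cup\{\infty\}$, with labels for breaking ties, so that each of $k^{O(1)}$ operations of the following kinds takes $O(\log^3k)$ time. Here $\sigma\in\{-1,0,1\}$.*

1. *Add $\alpha+\sigma h_i$ to all $y_i$ in an interval of indices.*
2. *Read or overwrite one value and its label.*
3. *Minimize $y_i+\sigma h_i$ over an interval of indices.*
4. *Find the first or the last index with $y_i<b$.*

*Proof.* Let $N$ bound the number of operations. Use a balanced binary tree over the indices. Each node holds a linear function of $h$ with an integer slope of absolute value at most $N$. The value $y_i$ is the sum of these functions at $h_i$ along the path to leaf $i$.

For a node $\nu$ and an integer $\lambda$, the *winner* is the leaf $i$ below $\nu$ that minimizes $\lambda h_i$ plus the functions from $\nu$ down to $i$. Since the $h_i$ are sorted, if the winner is in the left child for $\lambda$, then it is in the left child for every larger $\lambda$. So one threshold describes which child wins. At depth $j$ we store a threshold that is valid for $|\lambda|\le(j+1)(N+1)$.

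A winner is now found by one descent in $O(\log k)$ time, adding the slope of each visited node to $\lambda$. A threshold is found from the two children by binary search in $O(\log^2k)$ time. This gives the construction time.

An update changes $O(\log k)$ nodes, which have $O(\log k)$ ancestors in total. We recompute the thresholds of all these nodes bottom-up. Operations 3 and 4 need $O(\log k)$ winners, and reading a value takes one descent. ∎

Each piece orders its nonempty bushes by the depth $h_H$ of the base, breaking ties by the DFS order of a representative point. It stores the values $d_H$, labelled by the ids of the leaders, and the values $e_H$ in two copies of this structure. It keeps interval sums of $\mu_H$ and $\mu_Hh_H$ in a balanced tree. The servers on the piece itself are kept in a search tree, ordered by depth and id.

Using a virtual tree, we can build a piece with $r$ servers in $O(1+r\log^2k)$ time.

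### 5.2 Query Processing

**Step 1. Make $q$ a junction.** The point $a$ of $S$ nearest to $q$ is the deepest LCA of $q$ with a junction. We find it, and its piece, in $O(\tau)$ time. If $a$ lies on a rail, we make it a junction and build the three resulting pieces.

If $q\ne a$, we find the bush at $a$ that contains $q$ by binary search in DFS order, and empty its entry if it has one. We add $[a,q]$ to $S$ and build the new rail and the junction $q$ from the servers of that bush. In total, this step rebuilds records for at most $3\tau$ servers.

**Step 2. Find the leaders.** Root the tree of pieces at $q$. For each junction $v$ we compute the leader of the servers at or behind $v$, and its distance $d(v)$ from $v$.

Consider a rail from a junction $u$ to its child junction $v$. Identify its points with their distances $x\in(0,\ell)$ from $u$. The rail has the following *sources* $c$, each with a position $x_c$, a *delay* $d_c$ and a server:

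- each nonempty bush $H$, at its base, with delay $d_H$ and its leader;
- each server on the rail, with delay $0$;
- the junction $v$, at position $\ell$, with delay $d(v)$ and its leader, if there is one.

Put $D_c=x_c+d_c$. The leader for $u$ in this direction belongs to the source that minimizes $(D_c,\mathrm{id})$. So one bottom-up pass, with $O(1)$ structure operations per piece, finds all leaders. The leader at $q$ serves the query, and $\beta(q)=d(q)$.

**Step 3. Compute $\beta$.** By the definition of $\beta$, on a rail we have
$$\beta(x)=\min\Bigl\{\beta(0),\ \min_c\bigl(d_c+(x_c-x)^+\bigr)\Bigr\},\qquad 0\le x\le\ell.\tag{5}$$
We process the rails top-down with Algorithm 1.

**Algorithm 1.** ScanRail.

```
y ← 0;  b ← β(0)
while some source has delay < b:
    x* ← the smallest position of a source with delay < b
    c  ← the source with x_c ≥ x* that minimizes (D_c, id)
    β(x) is min{b, D_c − x} for y < x ≤ x_c
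    record a trip of the server of c from x_c to D_c − b
    y ← x_c;  b ← d_c
β(x) is b for y < x ≤ ℓ
```

Among the servers on the rail, only the leader for $u$ can be selected. So an iteration takes $O(1)$ structure operations.

**Lemma 8.** *Algorithm 1 computes $\beta$, and its trips are exactly the movements along the rail. Every iteration, except possibly the last, selects a bush that emits a server in this query.*

*Proof.* The invariant is $b=\beta(y)$. By (5), sources at positions up to $y$ have delay at least $b$, so $x^*>y$. For $x\ge y$ we may replace $\beta(0)$ by $b$ in (5).

Sources before $x^*$ contribute at least $b$ to (5). All other sources contribute at least $D_c-x$, and $c$ contributes exactly this when $x\le x_c$. This proves the formula on $(y,x_c]$. Moreover, $d_c\le D_c-x^*<b$, so the invariant is preserved. When the loop ends, all delays are at least $b$, and $\beta$ stays equal to $b$.

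Next, $b=\beta(y)\le D_c-y$, so the trip ends in $[y,x_c)$. Let $x\in[y,x_c)$, and apply Lemma 1 to the branch at $x$ that contains the rest of the rail. Sources strictly between $x$ and $x^*$ have their servers at distance more than $b$ from $x$. There are two cases.

- If $x\ge D_c-b$, the server of $c$ is the leader and its distance is $\beta(x)$. So it reaches $x$.
- If $x<D_c-b$, all servers of the branch are farther than $b=\beta(x)$. So none reaches $x$.

The reasoning of the second case also applies to $[y,\ell)$ after the loop.

Finally, selecting a server on the rail gives $b=0$, and selecting $v$ gives $y=\ell$. Both end the loop. A selected bush has $\beta(x_c)=d_c$, so it emits. ∎

**Step 4. Advance the bushes.** Consider each interval on which $\beta$ is linear, and each junction. Write $\beta_H$ for the value of $\beta$ at the base of $H$. For all bushes there, add $\sum_H\mu_H\beta_H$ to the cost, and subtract $\beta_H$ from $d_H$ and $e_H$. This takes $O(1)$ structure operations per interval or junction.

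We have now overcharged the servers that stopped early. While some $e_H\le0$, we add $e_H$ to the cost, decrease $\mu_H$ by one, and increase $e_H$ by the gap to the next $z_s$ in the record. After these corrections, each server with $z_s>t_H$ has been charged $\min\{\beta_H,z_s-t_H\}$, where $t_H$ is the old value. This is exactly its movement in the bush.

If $\mu_H$ reaches $0$, the bush emits. We put its leader on the base and rebuild the record.

**Step 5. Move the servers on the skeleton.** Perform the recorded trips, taking the rails bottom-up, and add their lengths to the cost. Each trip is one deletion and one insertion in the search trees.

By Lemmas 1 and 8, these steps produce the correct configuration and cost.

### 5.3 Time Complexity

One query can cause many emissions, and each of them rebuilds a record of up to $\tau$ servers. The first emission of a bush can be charged to the creation of the bush. We call its later emissions *repeated*.

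**Lemma 9.** *An epoch has at most $\tau$ repeated emissions.*

*Proof.* Subdivide $T$ at all queries of the epoch and at all points where a server stands before or after one of them. All bases are now vertices. Then subdivide every edge once more, at its midpoint. We view the epoch as a sequence of traversals of single edges, ordered by finishing time.

Each server owns a *token*, which lies on an edge incident to its current vertex. Initially the choice is arbitrary. When a server traverses an edge $e$, its token moves to $e$. If another server at its starting vertex already has a token on $e$, the two first exchange tokens. Deleting all edges with tokens splits the tree into *regions*. The region of the current query is *open*, and the others are *closed*.

Consider a traversal of $e=(v,v')$ towards $q$. Just before it ends, no server lies on $[v',q]$. Any other server that reaches this path at the same moment arrives by an edge outside the path and different from $e$. So the path carries no token, and any token on $e$ belongs to a server at $v$. There are two cases.

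- If $e$ already has a token, the regions do not change.
- Otherwise $v$ is in the open region, and a token moves to $e$ from another edge $(u,v)$. The part of the open region behind $e$ is cut off. It becomes a new closed region or joins the region of $u$.

Thus a traversal never shrinks a closed region and never merges two closed regions.

For every current bush that has already emitted, *mark* its vertex adjacent to the base. Let $\Pi$ be the number of marks minus the number of closed regions that contain a mark. Then $\Pi\ge0$, and initially $\Pi=0$.

A new query changes which region is open, so it increases $\Pi$ by at most 1. Destroying a bush in Step 1 removes its mark, if any, and does not increase $\Pi$. A traversal that is not an emission does not increase $\Pi$ either.

In an emission, $v$ is the vertex of the bush next to the base. It is a midpoint, so the moving server is alone there and arrived through the other edge. Hence the second case applies. Afterwards $v$ lies in a closed region inside the bush, and the bush contains no other mark. So the number of closed regions with a mark grows by one.

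A first emission also adds a mark and leaves $\Pi$ unchanged. A repeated emission decreases $\Pi$ by 1. There are $\tau$ queries, so the lemma follows. ∎

**Theorem 5.** *After $O(n)$ preprocessing, the cost and the serving server of each of $M$ queries can be reported in total time $O((k+M\sqrt k)\log^3k)$. After any query, all positions can be listed in $O(k)$ time. The bounds hold on a real RAM for arbitrary trees, and on a word RAM for unit trees.*

*Proof.* Let $R$ be the total length of the records built in an epoch. The initial records and Step 1 contribute at most $k+3\tau^2$. First emissions contribute at most the same amount, because bushes never gain servers. By Lemma 9, repeated emissions contribute at most $\tau^2$. So $R=O(k)$.

The number of emissions and the number of corrections in Step 4 are each at most $R$. There are always $O(\tau)$ pieces, since Step 1 adds at most two junctions. By Lemma 8, Algorithm 1 makes $O(\tau^2+R)$ iterations in the epoch. So the epoch uses $O(k)$ structure operations, and building the pieces takes $O(k\log^2k)$ time. Each of the $\lceil M/\tau\rceil$ epochs therefore takes $O(k\log^3k)$ time.

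To list the positions, traverse all the structures, which have total size $O(k)$. This gives every $d_H$, and hence every $t_H$. Each position then takes $O(1)$ time.

Lengths are only added, subtracted, compared and multiplied by integers. In a unit tree, all numbers are integers with $O(\log(n+k))$ bits. ∎

## 6 Conclusion

For an implementation that reports exact costs, the $O(k\log k)$ query time of [10] can be reduced to $O(\sqrt k\log^3k)$ amortized time. On a real RAM with queries at arbitrary points, no further improvement by more than a factor $O(\log^4k)$ is possible.

On unit trees our unconditional lower bounds are only polylogarithmic, and the evidence for a polynomial bound is the reduction in Theorem 3. The construction of Section 3 says nothing about implementations that only name the server. For them we have shown that $\Omega(\log k)$ time is necessary, and we do not know whether $O(\log k)$ is sufficient.

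## References

1. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
2. M. A. Bender, M. Farach-Colton. The LCA problem revisited. LATIN 2000; The level ancestor problem simplified. Theoret. Comput. Sci. 321 (2004).
3. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
4. M. Chrobak, L. L. Larmore. An optimal on-line algorithm for $k$ servers on trees. SIAM J. Comput. 20 (1991).
5. C. Coester, R. Cosson. Randomized $k$-server in polynomial time. ICALP 2026.
6. G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. SIAM J. Comput. 14 (1985).
7. M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.
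8. R. Kapralov, K. Khadiev, J. Mokut, Y. Shen, M. Yagafarov. Fast classical and quantum algorithms for online $k$-server problem on trees. arXiv:2008.00270.
9. K. Khadiev, M. Yagafarov. A fast algorithm for online $k$-servers problem on trees. arXiv:2006.00605.
10. K. Khadiev, M. Yagafarov. Time efficient implementation for online $k$-server problem on trees. arXiv:2402.14633.
11. K. G. Larsen. The cell probe complexity of dynamic range counting. STOC 2012.
12. O. B. Lupanov. On rectifier and switching-and-rectifier circuits. Dokl. Akad. Nauk SSSR 111 (1956).
13. M. S. Manasse, L. A. McGeoch, D. D. Sleator. Competitive algorithms for server problems. J. Algorithms 11 (1990).
14. M. H. Overmars, J. van Leeuwen. Maintenance of configurations in the plane. J. Comput. Syst. Sci. 23 (1981).
15. M. Pătraşcu, E. D. Demaine. Logarithmic lower bounds in the cell-probe model. SIAM J. Comput. 35 (2006).
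16. L. Rónyai, L. Babai, M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. J. Amer. Math. Soc. 14 (2001).
17. O. Weinstein, H. Yu. Amortized dynamic cell-probe lower bounds from four-party communication. FOCS 2016.
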